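\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Exam}{Example}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{The Optimal Load of Coded Caching with Short Files and Many Users That Know Only Their Own Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Cui, Liu and Caire showed that decentralized coded caching can reach a load gain $g$ with a number of packets per file that is exponential in $g$. Later constructions reduced this number, but the known lower bounds on it cover only restricted classes of schemes. In this paper, we determine the asymptotically optimal gain over all schemes, including nonlinear ones. We work in the model as Jin {\em et al.} state it: a user decodes from the multicast message, its cache and its own request, so that any description of the other requests counts toward the load. Consider $L$ users, $N\geq L$ files of $F$ bits, and caches of $M$ files, with $M/N\in(0,1)$ fixed. When $F\to\infty$ and $L\geq F^{1+\eta}$ for a fixed $\eta>0$, we show that the optimal worst-case load is
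$$(1+o(1))\,L\min\left\{1-\frac MN,\ \frac{\log_2(NF/L)}{F}\right\}.$$
Thus, coding gives no first-order gain below a sharp file size threshold, and above it the optimal load does not depend on the cache size to first order. The optimum is attained by a decentralized scheme whose placement does not depend on $L$. We also determine the optimal average load under uniform requests in the same regime. Our converse is nonasymptotic, and implies that every order-optimal scheme in this model needs files of $\Omega(L\log N)$ bits.
\end{abstract}
\begin{IEEEkeywords}
Coded caching, coded placement, information-theoretic converse, finite file size analysis.
\end{IEEEkeywords}

\section{Introduction}

Caches at the users allow a server to move traffic away from peak hours. In {\em coded caching}, the cached data also serve as side information, so that one multicast message helps users with different requests. Maddah-Ali and Niesen \cite{MNc,MNd} consider a server with $N$ files and $L$ users, each with a cache of $M$ files. They show that a load of at most $N/M-1$ files suffices for every $L$, even if the users fill their caches independently. Conventional uncoded caching has load $L(1-M/N)$. The ratio of the uncoded load to the load of a scheme is called the {\em load gain} of that scheme.

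These results require very long files. Shanmugam {\em et al.} \cite{finite} show that the decentralized scheme of \cite{MNd} has gain at most $2$ unless the file size is exponential in $LM/N$. Jin {\em et al.} \cite{Jin} let each user choose its cache content from a small, structured {\em cache content base}. For large $L$, their schemes reach gain $g$ with roughly between $(N/M)^{g-1}$ and $(eN/M)^{g-1}$ packets per file. In \cite{RS}, the graphs of Alon, Moitra and Sudakov \cite{AMS} are used to obtain load $L^{\eta}$ with $L$ packets per file, for any fixed $\eta>0$. In \cite{Chen}, such centralized schemes are turned into lightly coordinated decentralized ones with file size polynomial in $g$.

Lower bounds that depend on the file size have needed strong assumptions. The bound in \cite{finite} concerns symmetric random placement with clique cover delivery. The bound in \cite{SZG}, which excludes constant load with $O(L)$ packets, concerns the placement delivery arrays of \cite{PDA}. Cheng {\em et al.} \cite{Cheng} describe the minimum load at a given number of packets as an open problem, and bound it for identical uncoded placement with one-shot delivery. None of these results says how large a gain is possible with files of $F$ bits when the scheme is unrestricted.

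To answer this question, one has to specify what a user knows. In the problem settings of \cite{Jin} and \cite{Chen}, the decoder receives the multicast message, its cache content and its own request. The delivery procedures in the literature also use the requests of other users. These are either assumed to be public, or sent in a header whose length is neglected because the files are long (see, e.g., \cite{WC}). For short files, the header cannot be neglected. It is also not evident that a header is needed, since a suitable coded placement might let a user cancel interference without identifying it.

In this paper, we take the setting of \cite{Jin} as stated, with bits as data units, and count every transmitted bit. We assume $N\geq L$, and keep $M/N\in(0,1)$ fixed in asymptotic statements. Logarithms are to base $2$. Our contributions are as follows.
\begin{itemize}
\item We prove nonasymptotic lower bounds on the worst-case and average loads of arbitrary schemes. To our knowledge, they give the first lower bounds on the file size required for a given gain that place no restriction on placement or delivery.
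\item We propose a decentralized scheme with a coded cache content base. When $F\to\infty$ and $L\geq F\cdot 2^{3(\log F)^{11/12}}$, it meets the lower bound within a factor $1+o(1)$. In this regime, the optimal load gain is therefore
\begin{align}
(1+o(1))\max\left\{1,\ \frac{(1-M/N)F}{\log(NF/L)}\right\},\label{eqn:gain}
\end{align}
and coordination in the placement phase brings no first-order benefit. A variant of the scheme attains the optimal average load under uniform requests.
\item We show that the least file size that permits gain $g$ is
$$(1+o(1))\,\frac{g\log(Ng/L)}{1-M/N}\ \text{ bits},$$
when $L\to\infty$, $Ng/L\to\infty$ and $1+\eta\leq g\leq L^{1-\eta}$ for a fixed $\eta>0$. We also show that a bounded load requires $F=\Omega(L\log N)$.
\end{itemize}

The lower bounds do not apply if all requests are revealed to the users for free. For files longer than those in the regime above, our upper and lower bounds on the load differ by an additive $L^{o(1)}$ as well, so we do not determine the least file size for a bounded load. The proposed scheme needs very large parameters, and serves only to identify the limit.

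Several ideas in the proofs come from earlier work. The cache content base and the delivery by columns are from \cite{Jin}. Coded placement for decentralized caching appears in \cite{WU}. Taking a product of many small components, and using concentration to keep an exceptional set small, follows the graph constructions in \cite{Fischer,AMS}. The use of interpolation with derivatives was suggested by \cite{WY}. Our converse combines the idea of decoding a library from one cache and several messages \cite{MNc} with the multiplicativity of fractional covers \cite{Lovasz}. Apart from textbook facts, the proofs are self-contained.

\section{Problem Setting}\label{Sec:setting}

A server holds a library $\mathbf W=(W_1,\ldots,W_N)$ with $W_n\in\{0,1\}^F$, and reaches $L\leq N$ users over an error-free shared link. Write $[n]\triangleq\{1,\ldots,n\}$, and let
$$\gamma\triangleq \frac MN\in(0,1),\qquad \lambda\triangleq\log\frac{NF}{L}\geq \log F.$$

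In the placement phase, user $l$ stores $Z_l=\phi_l(\mathbf W)\in\{0,1\}^{\lfloor MF\rfloor}$. In the delivery phase, the server learns the requests $\mathbf d=(d_1,\ldots,d_L)\in[N]^L$ and sends a binary string $Y=\psi(\mathbf W,\mathbf d)$. We take the range $\mathcal Y$ of $\psi$ to be prefix-free.\footnote{In the worst case, this convention costs at most one bit in total, since there are fewer than $2^{S+1}$ strings of length at most $S$.} The decoding functions take values in $\{0,1\}^F$ and must satisfy
\begin{align}
\mu_l(Y,Z_l,d_l)=W_{d_l}\quad\text{for all } l,\ \mathbf W \text{ and } \mathbf d.\label{eqn:success}
\end{align}
The functions $\phi_l$, $\psi$ and $\mu_l$ are otherwise arbitrary.

The {\em load} of a scheme is $R\triangleq\max_{\mathbf W,\mathbf d}|Y|/F$, and its load gain is $L(1-\gamma)/R$. Its {\em average load} is $\overline R\triangleq\E|Y|/F$, where $\mathbf W$ and $\mathbf d$ are independent and uniform. Let $R^*$ and $\overline R^*$ denote the minima over all schemes for given $N$, $M$, $L$ and $F$.

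In a {\em decentralized} scheme, a base of $K$ caching functions is fixed in advance. Each user $l$ independently draws a uniform index $k_l\in[K]$ and applies the corresponding function. The server knows all the indices, while a user knows only its own. As in \cite{Jin}, we take the expectation of the load over the indices. Every realization of the indices gives a scheme in the above sense, so lower bounds on $R^*$ and $\overline R^*$ also apply to decentralized schemes.

\section{Decentralized Coded Caching Scheme}\label{Sec:scheme}

The multicast message will consist of a header and a payload. The header lists the requested files for each cache content, at a cost of about $\log(NK/L)$ bits per user. To obtain a total cost of $(1+o(1))\lambda$ bits per user, we want a base with $K=F^{1+o(1)}$ and a payload of $O(1)$ bits per user. The scheme of \cite{RS} has a small enough base, but its payload bound is $F^{\eta}$ bits per user. We meet both requirements by using coded placement.

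\subsection{Cache Content Base}

The base has an integer design parameter $F_0\leq F$. Set
\begin{align*}
&w\triangleq\left\lfloor(\log F_0)^{1/12}\right\rfloor,\quad h\triangleq\left\lfloor\frac{\log F_0}{8w\log w}\right\rfloor,\quad t\triangleq wh,\quad r\triangleq w^3-1,\quad \Delta\triangleq w^4,\\
&\delta\triangleq \frac1w,\quad \varepsilon\triangleq\frac{21\log w}{w},\quad K\triangleq\left\lceil F_0^{1+\delta}\right\rceil.
\end{align*}
We call $F_0$ {\em admissible} if $w\geq128$ and $\varepsilon\leq\gamma$. Both $\delta$ and $\varepsilon$ tend to $0$ as $F_0\to\infty$, so every sufficiently large $F_0$ is admissible. Fix an admissible $F_0$ and a prime $p$ with $\Delta<p\leq2\Delta$.

Let $V$ be the space of polynomials over $\mathbb F_p$ in $t$ pairs of variables $(x_i,y_i)$ that have total degree at most $\Delta$ in each pair. Its dimension is $F_1\triangleq\binom{\Delta+2}{2}^t$. Each file is padded with zeros and cut into $\lceil F/F_1\rceil$ {\em segments} of $F_1$ bits. We read a segment as the coefficient vector of a polynomial in $V$.

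Let $\Theta\triangleq\{0,1,\ldots,r\}^3\subseteq\mathbb F_p^3$. An element $(a,b,c)\in\Theta$ represents a point $(a,b)$ of the plane together with a slope $c$. It defines the coordinates
\begin{align}
\xi\triangleq x-a,\qquad \zeta\triangleq y-b-c(x-a).\label{eqn:coord}
\end{align}
Choose $K$ labels $(\theta_{k,1},\ldots,\theta_{k,t})\in\Theta^t$, $k\in[K]$, with pairwise Hamming distance at least $6h$. Lemma~\ref{Lem:base} below shows that this is possible.

Fix $k$, and let $(\xi_i,\zeta_i)$ be the coordinates that $\theta_{k,i}$ defines on the pair $(x_i,y_i)$. Since \eqref{eqn:coord} is an invertible affine change of variables, the monomials
$$\prod_{i=1}^t\xi_i^{\alpha_i}\zeta_i^{\beta_i},\qquad \alpha_i+\beta_i\leq\Delta\ \text{ for all } i,$$
form a basis of $V$, which we call basis $k$. The {\em weight} of a monomial is $\sum_i(\alpha_i+2\beta_i)$. A monomial of the basis is {\em central} if
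\begin{align}
t\Delta-h\leq\sum_{i=1}^t(\alpha_i+2\beta_i)<t\Delta+h\qquad\text{and}\qquad |\{i:\beta_i<r\}|\leq4h.\label{eqn:central}
\end{align}
Cache content $C_k$ consists of the index $k$ and, for every segment of every file, the coefficients of the noncentral monomials in basis $k$. It occupies at most $\varepsilon NF$ bits. In the remaining memory, every user stores the first $\lfloor(\gamma-\varepsilon)F\rfloor$ bits of each file.

\subsection{User Information Matrix and Delivery}

The header describes the set
$$\mathcal P\triangleq\{(k_l,d_l):l\in[L]\}\subseteq[K]\times[N].$$
There are at most $(eKN/L)^L$ subsets of size at most $L$, so $\lceil L\log(eKN/L)\rceil$ bits suffice. From $\mathcal P$, every user forms a user information matrix $\mathbf D$. Row $k$ lists the files $n$ with $(k,n)\in\mathcal P$ in increasing order, and is padded with zeros. Each user finds its request in its own row, so user identities need not be sent. The number of columns is at most $X_{\max}\triangleq\max_k|\{l:k_l=k\}|$.

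The columns are served separately. For $\theta=(a,b,c)\in\Theta$, define the linear operator
\begin{align}
B_\theta\triangleq\prod_{a'\neq a}\frac{x-a'}{a-a'}\ \prod_{b'\neq b}\frac{y-b'}{b-b'}\ \prod_{c'\neq c}\frac{\partial_x+c'\partial_y}{c'-c},\label{eqn:B}
\end{align}
where $a',b',c'$ range over $\{0,\ldots,r\}$, and the formal derivatives are applied before the multiplications. For $\mathcal J\subseteq[t]$, let $B_{k,\mathcal J}$ apply $B_{\theta_{k,i}}$ to the pair $(x_i,y_i)$ for every $i\notin\mathcal J$.

Consider column $j$ and one segment position. Let $f_k\in V$ be that segment of file $D_{k,j}$, with $f_k=0$ if $D_{k,j}=0$. The server sends the polynomials
\begin{align}
Y_{\mathcal J}\triangleq\sum_{k=1}^K B_{k,\mathcal J}f_k,\qquad \mathcal J\subseteq[t],\quad |\mathcal J|=4h.\label{eqn:YJ}
\end{align}
We refer to the header followed by these polynomials as {\em coded delivery}. The header determines the length of the payload, so the messages are prefix-free.

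\begin{Exam}[Delivery Operator]
To illustrate \eqref{eqn:B}, take $r=1$ and $\theta=(0,0,0)$, so that $B_\theta=(1-x)(1-y)(\partial_x+\partial_y)$. In the coordinates of $\theta$, this operator contains the term $\partial_\zeta$, which lowers the weight by $2$. In the coordinates of $(0,0,1)$, we have $\partial_x+\partial_y=\partial_\xi$. In those of $(1,0,0)$, we have $1-x=-\xi$. In both cases, the weight drops by at most $1$. Hence, a user's own file is moved to lower weights than the interfering files.
\end{Exam}

When the files are very short, it is cheaper to send the missing bits directly. This {\em uncoded delivery} needs no header. The choice between the two modes depends only on the system parameters. Algorithm~\ref{alg} gives the complete scheme.

\begin{algorithm}[t]
\caption{Decentralized Coded Caching Scheme}\label{alg}
\textbf{Placement Procedure}
\begin{algorithmic}[1]
\FOR{each user $l$}
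\STATE draw $k_l$ uniformly from $[K]$
\STATE store $C_{k_l}$ and the first $\lfloor(\gamma-\varepsilon)F\rfloor$ bits of each file
\ENDFOR
\end{algorithmic}
\textbf{Delivery Procedure}
\begin{algorithmic}[1]
\IF{the first term of the minimum in \eqref{eqn:ach} is the smaller one}
\STATE send the remaining bits of $W_{d_1},\ldots,W_{d_L}$, in this order
\ELSE
\STATE send $\mathcal P$
\STATE send \eqref{eqn:YJ} for each column of $\mathbf D$ and each segment position
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Variant for Uniform Requests}\label{Sec:variant}

For the average load, each user fills the memory left over by $C_{k_l}$ with the first $\lfloor(\gamma-\varepsilon)N\rfloor$ whole files. The message starts with $L$ bits that mark the users who request any other file. Only these users are served, either by sending their files in order or by coded delivery. The header length is now computed from the number of marked users.

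\section{Preliminaries}\label{Sec:pre}

We first record the properties of the cache content base.

\begin{Lem}[Cache Content Base]\label{Lem:base}
For admissible $F_0\leq F$, the $K$ labels exist, $F_1\leq F_0$, and each $C_k$ occupies at most $\varepsilon NF$ bits.
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\begin{Lem}[Per-column Load]\label{Lem:col}
For admissible $F_0\leq F$, the payload for one column has at most $F F_0^{\delta}$ bits. If $D_{k,j}\neq0$, then file $D_{k,j}$ can be recovered from $C_k$, the header and the payload for column $j$.
\end{Lem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

For $F_0=F$, a full column thus serves $K$ users with at most $K$ bits.

The next lemma is the basis of the converse. Suppose that a decoder is given a message drawn without regard to its request. The lemma limits how often the decoder can still be correct.

\begin{Lem}[Decoding from an Unrelated Message]\label{Lem:guess}
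Let $\mathbf W$ be uniform, let $Z$ be a function of $\mathbf W$, and let $Y$ be jointly distributed with $\mathbf W$, with $H(Y)\leq RF$. For a function $\mu$ with values in $\{0,1\}^F$, define
$$\rho_n\triangleq\Pr[\mu(Y,Z,n)=W_n\mid\mathbf W].$$
(i) If $\rho_n\geq2^{-u}$ for all $n$ and all $\mathbf W$, then
$$1-\frac{H(Z)}{NF}\leq\frac uF+2\sqrt{\frac{R\,2^u}{N}}.$$
(ii) Without this assumption, for every $0<u\leq F$,
$$1-\frac{H(Z)}{NF}\leq\frac1F+\frac1{Nu}\sum_{n=1}^N\E\min\left\{\log\frac1{\rho_n},\,u\right\}+2\sqrt{\frac{R\,2^u}{N}}.$$
\end{Lem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\section{Load Analysis}\label{Sec:load}

We first bound the load of the proposed scheme from above and that of an arbitrary scheme from below. We then compare the two bounds asymptotically.

\subsection{Load}

\begin{Thm}[Load of the Proposed Scheme]\label{Thm:ach}
Let $N\geq L$, and let $F_0$ be admissible with $\min\{F,L\}\leq F_0\leq F$. The load $R_d$ of Algorithm~\ref{alg} satisfies
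\begin{align}
R_d\leq\min\left\{L\left(1-\gamma+\varepsilon+\frac1F\right),\ (1+2\delta)\frac{L\lambda}{F}+F_0^{2\delta}\right\}.\label{eqn:ach}
\end{align}
With $\kappa\triangleq1-\gamma+\varepsilon+1/N$, the average load $\overline R_d$ of the variant in Section~\ref{Sec:variant}, using the better of its two modes, satisfies
\begin{align}
\overline R_d\leq\min\left\{L\left(\kappa+\frac1F\right),\ (\kappa+2\delta)\frac{L\lambda}{F}+F_0^{2\delta}\right\}.\label{eqn:achavg}
\end{align}
\end{Thm}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{Thm}[Load of an Arbitrary Scheme]\label{Thm:conv}
(i) The load $R$ of every scheme in the model of Section~\ref{Sec:setting} satisfies
\begin{align}
1-\gamma\leq\frac RL+2\sqrt{\frac{R}{N}\,2^{RF/L}}+\frac{\log L}{NF}.\label{eqn:conv}
\end{align}
(ii) Suppose that \eqref{eqn:success} is relaxed, so that each user may err with probability at most $P_e\geq0$ under uniform $\mathbf W$ and $\mathbf d$. Then, for every $0<u\leq F$, the average load satisfies
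\begin{align}
\overline R\geq\frac{Lu}{F}\left(1-\gamma-P_e-\frac2u-2\sqrt{\frac{\overline R\,2^u}{N}}\right).\label{eqn:convavg}
\end{align}
\end{Thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

For large $L$, the last term of \eqref{eqn:conv} is negligible, and two possibilities remain. Either $R$ is close to the uncoded load, or the square root is bounded away from zero. In the second case, the message has at least $\log(N/R)-O(1)$ bits per user. No assumption is made that these bits form a header.

\begin{Exam}[Lower Bound]
Let $N=L=10^6$, $\gamma=1/2$ and $F=10^4$. At $R=650$, the right-hand side of \eqref{eqn:conv} is less than $0.49$. Hence, every scheme has load above $650$ and gain below $770$. With infinitely long files, the load is at most $1$.
\end{Exam}

\subsection{Asymptotic Load}

Let $\Gamma(n)\triangleq2^{3(\log n)^{11/12}}$, so that $\Gamma(n)=n^{o(1)}$. Define
$$R_0\triangleq L\min\left\{1-\gamma,\ \frac\lambda F\right\},\qquad \overline R_0\triangleq L(1-\gamma)\min\left\{1,\ \frac\lambda F\right\}.$$
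The following theorem is our main result.

\begin{Thm}[Optimal Load]\label{Thm:main}
Consider the model of Section~\ref{Sec:setting} with fixed $\gamma\in(0,1)$ and $N\geq L$. Let $F_0=\min\{F,L\}\to\infty$. Then
\begin{align}
(1-o(1))R_0&\leq R^*\leq R_d\leq(1+o(1))R_0+\Gamma(F_0),\label{eqn:main}\\
(1-o(1))\overline R_0&\leq \overline R^*\leq \overline R_d\leq(1+o(1))\overline R_0+\Gamma(F_0).\label{eqn:mainavg}
\end{align}
In particular, if $F\to\infty$ and $N\geq L\geq F\,\Gamma(F)$, then
\begin{align*}
R^*&=(1+o(1))\,L\min\left\{1-\frac MN,\ \frac{\log(NF/L)}F\right\},\\
\overline R^*&=(1+o(1))\,L\left(1-\frac MN\right)\min\left\{1,\ \frac{\log(NF/L)}F\right\},
\end{align*}
and each is attained asymptotically by a decentralized scheme whose placement does not depend on $L$.
\end{Thm}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\begin{Rem}
In this regime, the memory-load tradeoff differs in shape from the curve $N/M-1$ obtained for long files. The worst-case load is asymptotically constant in $\gamma$ until it meets the uncoded line $L(1-\gamma)$. The constant level $L\lambda/F$ is reached using only the vanishing fraction $\varepsilon$ of the library that $C_k$ occupies. For the average load, further memory contributes only the local caching factor $1-\gamma$.
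\end{Rem}

\section{Load Gain Analysis}\label{Sec:gain}

\subsection{Load Gain and Required File Size}

Dividing $L(1-\gamma)$ by the load in Theorem~\ref{Thm:main} gives \eqref{eqn:gain}. Thus, a first-order gain begins at $(1-\gamma)F=\log(NF/L)$. We now invert this relation. Let $F^*(g)$ be the least $F$ for which some scheme has load gain at least $g$.

\begin{Thm}[Required File Size]\label{Thm:size}
Consider the model of Section~\ref{Sec:setting} with $N\geq L\to\infty$, and fix $\gamma\in(0,1)$ and $\eta>0$.

(i) For every $g\geq1+\eta$, a scheme with load gain at least $g$ has
$$F\geq\frac{g}{1-\gamma}\left(\log\frac{Ng}{L}-O(1)\right),$$
where the constant depends only on $\gamma$ and $\eta$. In particular, a load of at most a constant $C$ requires $F\geq(1-o(1))\,(L\log N)/C$.

(ii) If $1+\eta\leq g\leq L^{1-\eta}$ and $Ng/L\to\infty$, then
$$F^*(g)=(1+o(1))\,\frac{g}{1-\gamma}\log\frac{Ng}{L},$$
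and this file size is asymptotically sufficient for a decentralized scheme.
\end{Thm}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

For fixed $\gamma$, a scheme is order-optimal in the sense of \cite{MNd} only if its load is bounded. By Theorem~\ref{Thm:size}(i), every such scheme needs $\Omega(L\log N)$ bits per file.

\subsection{Comparison with Earlier Decentralized Schemes}

The schemes of \cite{Jin} with $K'$ cache contents use $\binom{K'}{K'\gamma}\geq(1/\gamma)^{K'\gamma}$ packets and have gain at most $1+K'\gamma$. Their gain is therefore at most $1+\log F/\log(1/\gamma)$, even when no header is charged. When $N$ is polynomial in $F$ and $L\geq F\,\Gamma(F)$, the optimal gain is $\Theta(F/\log F)$ with the header included. The gains $F^{1-\eta}$ that follow from \cite{RS,Chen} are within a factor $F^{\eta}$ of this optimum.

The gains in these works depend on the library only through $M/N$. This cannot persist when all transmitted bits are counted. If $F$, $L$ and $\gamma$ are fixed and $N\to\infty$, then $R^*\leq L$ and \eqref{eqn:conv} give $\liminf R^*\geq L(1-\gamma)$. Hence, at any fixed file size, the gain of coded caching disappears as the library grows.

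\section{Conclusion}

We studied coded caching with files of $F$ bits and decoders that know only their own requests. For fixed $M/N$ and $N\geq L\geq F\,\Gamma(F)$, we determined the optimal worst-case and average loads over all schemes within a factor $1+o(1)$ as $F\to\infty$, and showed that decentralized placement attains them. We also found the file size required for gains up to $L^{1-\eta}$, under the conditions of Theorem~\ref{Thm:size}. It remains open whether $O(L\log N)$ bits per file suffice for a bounded load, and whether the optimum can be approached with practical parameters.

\section*{Appendix A: Proof of Lemma~\ref{Lem:base}}

We have $\log F_0\geq w^{12}$ and $w\geq8\log w$. Thus, the definition of $h$ gives
\begin{align}
h\geq w^{10},\qquad w^{8wh}\leq F_0<w^{8w(h+1)}.\label{eqn:par}
\end{align}
In particular, $F_1\leq\Delta^{2t}=w^{8wh}\leq F_0\leq F$. Each file therefore has at most $2F/F_1$ segments.

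First, we choose the labels greedily. Since $|\Theta|=w^9$, each chosen label excludes at most $2^tw^{54h}$ words. Since $2\leq w^{1/7}$, we obtain at least $w^{(9-1/7)wh-54h}$ labels. By \eqref{eqn:par}, $K\leq w^{8(w+1)(h+1)}$. It is thus enough that $62h+8w+8\leq\frac67wh$, which holds for $w\geq128$ and $h\geq w^{10}$.

Next, we count the noncentral monomials. Choose a monomial of basis $k$ uniformly at random. The pairs $(\alpha_i,\beta_i)$ are independent. By symmetry among $\alpha_i$, $\beta_i$ and $\Delta-\alpha_i-\beta_i$, each has mean $\Delta/3$. Hence, $\alpha_i+2\beta_i$ has mean $\Delta$. It lies in $[0,2\Delta]$, so its variance is at most $\Delta^2$. By Chebyshev's inequality, the first condition in \eqref{eqn:central} fails with probability at most
$$\frac{t\Delta^2}{h^2}=\frac{w^9}{h}\leq\frac1w.$$
Also,
$$\Pr[\beta_i<r]\leq\frac{r(\Delta+1)}{\binom{\Delta+2}{2}}\leq\frac2w.$$
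Thus, $|\{i:\beta_i<r\}|$ has mean and variance at most $2h$, and the second condition fails with probability at most $1/(2h)\leq1/w$. There are consequently at most $2F_1/w$ noncentral monomials.

A coefficient takes $\lceil\log p\rceil\leq5\log w$ bits, and the index takes $\lceil\log K\rceil\leq2\log F_0\leq F_0/w$ bits. The size of $C_k$ is therefore at most
$$N\cdot\frac{2F}{F_1}\cdot\frac{2F_1}{w}\cdot5\log w+\frac{F_0}{w}\leq\varepsilon NF.$$

\section*{Appendix B: Proof of Lemma~\ref{Lem:col}}

\subsection*{Length of the Payload}

The operator $B_\theta$ applies $r$ derivatives and then $2r$ linear factors. Hence, $Y_{\mathcal J}$ has degree at most $\Delta+r$ in each pair. It is described by
$$\binom{\Delta+r+2}{2}^t\leq F_1\left(1+\frac r\Delta\right)^{2t}\leq F_1e^{2h}$$
coefficients. The number of sets $\mathcal J$ is $\binom{t}{4h}\leq(ew/4)^{4h}$. Since $e^6/4^4<2$, the number of bits for one column is at most
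$$\frac{2F}{F_1}\cdot F_1(2w^4)^h\cdot5\log w\leq Fw^{5h}\leq FF_0^{\delta},$$
where the last step uses \eqref{eqn:par}.

\subsection*{Decoding}

Fix $k$, and express all polynomials in the coordinates of basis $k$. Weights are defined in the same way for monomials of any degree. Say that a linear operator has {\em order at least $m$} if it maps every monomial of weight $v$ to a combination of monomials of weight at least $v+m$. These bounds add under composition.

First, consider one pair of variables, in the coordinates of $\bar\theta=(\bar a,\bar b,\bar c)$. By \eqref{eqn:coord} and the chain rule, $\partial_y=\partial_\zeta$ and $\partial_x=\partial_\xi-\bar c\,\partial_\zeta$. Therefore,
\begin{align*}
x-a'&=(\bar a-a')+\xi,\\
y-b'&=(\bar b-b')+\bar c\,\xi+\zeta,\\
\partial_x+c'\partial_y&=(c'-\bar c)\,\partial_\zeta+\partial_\xi.
\end{align*}
The first terms on the right change the weight by $0$, $0$ and $-2$, respectively. In each line, every other term changes it by at least one more. Substitute these expressions into \eqref{eqn:B}. Taking the first term in every factor gives
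$$\prod_{a'\neq a}\frac{\bar a-a'}{a-a'}\prod_{b'\neq b}\frac{\bar b-b'}{b-b'}\prod_{c'\neq c}\frac{c'-\bar c}{c'-c}\ \partial_\zeta^{\,r}=\mathbf 1[\theta=\bar\theta]\,\partial_\zeta^{\,r}.$$
Hence, $B_\theta-\mathbf 1[\theta=\bar\theta]\,\partial_\zeta^{\,r}$ has order at least $1-2r$.

Next, let $|\mathcal J|=4h$ and $\sigma\triangleq2r(t-4h)$. The operator $A_{\mathcal J}\triangleq\prod_{i\notin\mathcal J}\partial_{\zeta_i}^{\,r}$ lowers weights by exactly $\sigma$. The previous paragraph yields two facts.
\begin{enumerate}
\item The operator $B_{k,\mathcal J}-A_{\mathcal J}$ has order at least $1-\sigma$.
\item For $k'\neq k$, the operator $B_{k',\mathcal J}$ has order at least $2h-\sigma$, because the two labels differ in at least $6h-4h$ positions outside $\mathcal J$.
\end{enumerate}

Finally, let $\tau\triangleq t\Delta-h$. The header identifies the file from which each $f_{k'}$ is taken. Thus, $C_k$ provides all terms of weight less than $\tau$ of every $f_{k'}$, including $f_k$. We recover the part $f_k^{(v)}$ of weight $v$ by induction on $v=\tau,\ldots,\tau+2h-1$.

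Consider the part of $Y_{\mathcal J}$ of weight $v-\sigma$. By 2), a polynomial $f_{k'}$ with $k'\neq k$ contributes to it only through terms of weight at most $v-2h<\tau$, which are known. By 1), the contribution of $f_k$ is $A_{\mathcal J}f_k^{(v)}$ plus a function of its terms of weight less than $v$, which are known by induction. The user can therefore compute $A_{\mathcal J}f_k^{(v)}$ for every $\mathcal J$.

Given a central monomial of weight $v$, choose $\mathcal J\supseteq\{i:\beta_i<r\}$ of size $4h$. The operator $A_{\mathcal J}$ lowers each $\beta_i$, $i\notin\mathcal J$, by $r$, and multiplies the monomial by
$$\prod_{i\notin\mathcal J}\beta_i(\beta_i-1)\cdots(\beta_i-r+1).$$
This factor is nonzero in $\mathbb F_p$, since $r\leq\beta_i\leq\Delta<p$. No other monomial is mapped to a nonzero multiple of the same image. Hence, the user obtains the coefficient of this monomial. The noncentral coefficients are cached, so the induction step is complete.

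All monomials of weight at least $\tau+2h$ are noncentral. Thus, the user recovers $f_k$, and in the same way every segment of its file.

\section*{Appendix C: Proof of Lemma~\ref{Lem:guess}}

We may assume $R>0$, as the case $R=0$ follows by taking a limit. Let $m\triangleq\lfloor\sqrt{N2^u/R}\rfloor$, so that
\begin{align}
\frac{mR}{N}+\frac{2^u}{m+1}\leq2\sqrt{\frac{R\,2^u}{N}}.\label{eqn:m}
\end{align}
Given $\mathbf W$, draw $Y_1,\ldots,Y_m$ independently from the conditional law of $Y$. Let $U\triangleq(Z,Y_1,\ldots,Y_m)$. Then
\begin{align}
NF=H(\mathbf W)\leq H(Z)+mRF+\sum_{n=1}^NH(W_n\mid U).\label{eqn:chain}
\end{align}

Fix $n$. For $v\in\{0,1\}^F$, let $T_v$ be the number of indices $i$ with $\mu(Y_i,Z,n)=v$. Then
$$Q(v)\triangleq\frac{T_v+2^{-F}}{m+1}$$
is a probability distribution determined by $U$. Given $\mathbf W$, the count $T\triangleq T_{W_n}$ is binomial with parameters $m$ and $\rho_n$. If $\rho_n>0$, then
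\begin{align}
\E\left[\frac1{T+1}\,\Big|\,\mathbf W\right]=\frac{1-(1-\rho_n)^{m+1}}{(m+1)\rho_n}\leq\frac1{(m+1)\rho_n}.\label{eqn:binom}
\end{align}
The inequality of arithmetic and geometric means, applied to $T$ ones and the number $2^{-F}$, gives $T+2^{-F}\geq(T+1)2^{-F/(T+1)}$. Hence,
$$\log\frac1{Q(W_n)}\leq\log\frac{m+1}{T+1}+\frac F{T+1}.$$
By Jensen's inequality and \eqref{eqn:binom},
\begin{align}
\E\left[\log\frac1{Q(W_n)}\,\Big|\,\mathbf W\right]\leq\log\frac1{\rho_n}+\frac{F}{(m+1)\rho_n}.\label{eqn:cost}
\end{align}

\subsection*{Proof of Statement (i)}

Since relative entropy is nonnegative, \eqref{eqn:cost} gives
$$H(W_n\mid U)\leq\E\log\frac1{Q(W_n)}\leq u+\frac{F2^u}{m+1}.$$
Substitute this into \eqref{eqn:chain}, divide by $NF$, and apply \eqref{eqn:m}.

\subsection*{Proof of Statement (ii)}

Use the distribution $Q'(v)\triangleq(Q(v)+2^{-F})/2$ instead. For $\mathbf W$ with $\rho_n\geq2^{-u}$, \eqref{eqn:cost} bounds the conditional mean of $\log(1/Q'(W_n))$ by $1+\log(1/\rho_n)+F2^u/(m+1)$. For all other $\mathbf W$, this mean is at most $1+F$. Since $F/u\geq1$, the two cases together give
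$$H(W_n\mid U)\leq1+\frac Fu\,\E\min\left\{\log\frac1{\rho_n},\,u\right\}+\frac{F2^u}{m+1}.$$
The statement again follows from \eqref{eqn:chain} and \eqref{eqn:m}.

\section*{Appendix D: Proof of Theorem~\ref{Thm:ach}}

Uncoded delivery gives the first term in \eqref{eqn:ach}. For coded delivery, the number of users with a given index is binomial with parameters $L$ and $1/K$. By Jensen's inequality,
$$2^{\E X_{\max}}\leq\E\,2^{X_{\max}}\leq K(1+1/K)^L\leq Ke^{L/K}.$$
For all requests, there are at most $X_{\max}$ columns. By Lemma~\ref{Lem:col}, the expected worst-case payload, divided by $F$, is at most
\begin{align}
F_0^\delta\left(\log K+\frac LK\log e\right)&\leq F_0^\delta\log K+\frac L{F_0}\log e\nonumber\\
&\overset{(a)}\leq F_0^\delta\log K+\left(1+\frac LF\right)\log e\overset{(b)}\leq F_0^{2\delta}+\frac LF\log e.\label{eqn:payload}
\end{align}
Here, (a) uses $F_0\geq\min\{F,L\}$, and (b) uses
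$$\log K+2\leq3\log F_0\leq3(w+1)^{12}\leq2^{w^{11}}\leq F_0^\delta.$$
Since $K\leq2F_0^{1+\delta}$ and $\log F_0\leq\log F\leq\lambda$, we also have
\begin{align}
\log\frac{eKN}{L}\leq(1+\delta)\lambda+\log(2e),\qquad \delta\lambda\geq w^{11}\geq7.\label{eqn:header}
\end{align}
Adding the header, with one bit for rounding, we obtain
$$R_d\leq\frac LF\big((1+\delta)\lambda+\log(2e)+1+\log e\big)+F_0^{2\delta}\leq(1+2\delta)\frac{L\lambda}F+F_0^{2\delta}.$$
This proves \eqref{eqn:ach}.

For the variant, let $L'$ be the number of marked users, so that $\E L'\leq\min\{\kappa,1\}L$. Sending the marks and the files gives the first term in \eqref{eqn:achavg}. For coded delivery, we have $L'\log(L/L')\leq L$. Hence, the marks and the header together take at most
$$L'\log\frac{eKN}{L}+2L+1$$
bits. The bound \eqref{eqn:payload} still holds. Taking expectations and using \eqref{eqn:header},
$$\overline R_d\leq\frac LF\big((\kappa+\delta)\lambda+\log(2e)+3+\log e\big)+F_0^{2\delta}.$$
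As $\log(2e)+3+\log e<7\leq\delta\lambda$, we obtain \eqref{eqn:achavg}.

\section*{Appendix E: Proof of Theorem~\ref{Thm:conv}}

\subsection*{Proof of Statement (i)}

By Kraft's inequality, $|\mathcal Y|\leq2^{RF}$. Fix $\mathbf W$, and hence all cache contents. Say that $y\in\mathcal Y$ {\em serves} $(l,n)$ if $\mu_l(y,Z_l,n)=W_n$. By the minimax theorem, for each user $l$ there are a number $v_l$, a distribution $P_l$ on $\mathcal Y$ and a distribution $\pi_l$ on $[N]$ such that
\begin{align}
P_l\{y:y\text{ serves }(l,n)\}&\geq v_l\quad\text{for all } n\in[N],\label{eqn:primal}\\
\pi_l\{n:y\text{ serves }(l,n)\}&\leq v_l\quad\text{for all } y\in\mathcal Y.\label{eqn:dual}
\end{align}

Draw the requests independently, with $d_l$ distributed as $\pi_l$. For a fixed $y$, the event that $y$ serves $(l,d_l)$ depends only on $d_l$, because the decoder sees no other request. By \eqref{eqn:dual}, the probability that $y$ serves all users is at most $\prod_lv_l$. By \eqref{eqn:success}, for every $\mathbf d$ some $y\in\mathcal Y$ serves all users. The union bound gives
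$$1\leq2^{RF}\prod_{l=1}^Lv_l.$$
Hence, there is a user $l^*=l^*(\mathbf W)$ with $v_{l^*}\geq2^{-RF/L}$.

Now let $\mathbf W$ be uniform. Set $Z\triangleq(l^*,Z_{l^*})$ and $\mu(y,Z,n)\triangleq\mu_{l^*}(y,Z_{l^*},n)$. Given $\mathbf W$, draw $Y$ from $P_{l^*}$. Then $H(Z)\leq MF+\log L$ and $H(Y)\leq\log|\mathcal Y|\leq RF$. By \eqref{eqn:primal}, Lemma~\ref{Lem:guess}(i) applies with $u=RF/L$, which gives \eqref{eqn:conv}.

\subsection*{Proof of Statement (ii)}

Let $\mathbf W$ and $\mathbf d$ be independent and uniform, and let $Y=\psi(\mathbf W,\mathbf d)$. The messages are prefix-free, and the requests are independent given $\mathbf W$. Therefore,
\begin{align}
\overline RF\geq H(Y)\geq I(Y;\mathbf d\mid\mathbf W)\geq\sum_{l=1}^LI(Y;d_l\mid\mathbf W).\label{eqn:info}
\end{align}
Fix $l$, and define $\rho_n$ as in Lemma~\ref{Lem:guess} with $Z=Z_l$ and $\mu=\mu_l$. Let $q_n$ be the probability that user $l$ errs, given $\mathbf W$ and $d_l=n$. Then $\frac1N\sum_n\E q_n\leq P_e$.

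The set $\{y:\mu_l(y,Z_l,n)=W_n\}$ has probability $1-q_n$ under $P_{Y|\mathbf W,d_l=n}$ and probability $\rho_n$ under $P_{Y|\mathbf W}$. By data processing, and since binary entropy is at most $1$, the relative entropy satisfies
\begin{align*}
D\big(P_{Y|\mathbf W,d_l=n}\,\|\,P_{Y|\mathbf W}\big)&\geq(1-q_n)\log\frac1{\rho_n}-1\\
&\geq\min\left\{\log\frac1{\rho_n},\,u\right\}-q_nu-1.
\end{align*}
If $\rho_n=0$, then $q_n=1$ and the last bound holds trivially. Averaging over $\mathbf W$ and $n$, and applying Lemma~\ref{Lem:guess}(ii), we obtain
$$I(Y;d_l\mid\mathbf W)\geq u\left(1-\gamma-\frac1F-2\sqrt{\frac{\overline R\,2^u}N}\right)-P_eu-1.$$
Substituting this into \eqref{eqn:info} and using $1/F\leq1/u$ gives \eqref{eqn:convavg}.

\section*{Appendix F: Proof of Theorem~\ref{Thm:main}}

The upper bounds follow from Theorem~\ref{Thm:ach}. Indeed, $\delta$, $\varepsilon$, $1/F$ and $1/N$ tend to $0$. Moreover, $w\geq\frac23(\log F_0)^{1/12}$, so $F_0^{2\delta}\leq\Gamma(F_0)$.

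For the lower bounds, note that $\lambda\geq\log F\to\infty$. Set $\lambda'\triangleq\lambda-2\log\lambda=(1-o(1))\lambda$.

First, consider $R^*$, and let $b\triangleq R^*F/L$. If $b\geq\lambda'$, the lower bound in \eqref{eqn:main} holds. Otherwise,
$$\frac{R^*2^b}{N}=b\,2^{b-\lambda}\leq\frac1\lambda.$$
Then \eqref{eqn:conv} gives $R^*/L\geq1-\gamma-2/\sqrt\lambda-1/F$, and the lower bound holds again.

Next, consider $\overline R^*$. If $\overline R^*\geq L\lambda/F$, the lower bound in \eqref{eqn:mainavg} holds. Otherwise, take $u=\min\{F,\lambda'\}\to\infty$, so that $\overline R^*2^u/N\leq1/\lambda$. Then \eqref{eqn:convavg} with $P_e=0$ gives
$$\overline R^*\geq(1-\gamma-o(1))\frac{Lu}{F}\geq(1-o(1))\overline R_0.$$

Finally, suppose that $L\geq F\,\Gamma(F)$. Then $F_0=F$, so the placement does not depend on $L$. We have $\Gamma(F_0)\leq L/F$, while $R_0$ and $\overline R_0$ are both at least $(1-\gamma)(L/F)\min\{F,\lambda\}$. The additive term $\Gamma(F_0)$ is therefore negligible.

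\section*{Appendix G: Proof of Theorem~\ref{Thm:size}}

\subsection*{Proof of Statement (i)}

A gain of at least $g$ means $R\leq L(1-\gamma)/g$. The right-hand side of \eqref{eqn:conv} increases with $R$, so
$$(1-\gamma)\left(1-\frac1g\right)-\frac{\log L}{NF}\leq2\sqrt{\frac{L}{Ng}\,2^{(1-\gamma)F/g}}.$$
Since $N\geq L\to\infty$ and $g\geq1+\eta$, the left-hand side is eventually at least $(1-\gamma)\eta/(2+2\eta)$. Taking logarithms gives the first claim. The second follows by taking $g=L(1-\gamma)/C$.

\subsection*{Proof of Statement (ii)}

Let $u\triangleq\log(Ng/L)\to\infty$. The lower bound follows from (i). For the upper bound, fix $\nu>0$ and take $F=\lceil(1+\nu)gu/(1-\gamma)\rceil$. Then $\min\{F,L\}\to\infty$, and
$$\lambda=u+\log\frac Fg=u+\log u+O(1)=(1+o(1))u.$$
By \eqref{eqn:main},
$$R_d\leq\frac{1+o(1)}{1+\nu}\cdot\frac{L(1-\gamma)}{g}+\Gamma(L).$$
Since $L/g\geq L^\eta$ and $\Gamma(L)=L^{o(1)}$, we have $R_d\leq L(1-\gamma)/g$ eventually. As $\nu>0$ is arbitrary, the statement follows.

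\end{document}
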